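# On the Exact Cost of Escaping Robust Overfitting: Representation and Sample Complexity on Quantized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained networks often classify unseen clean data well while failing on unseen perturbed data. Li & Li (2025) call this *Clean Generalization and Robust Overfitting (CGRO)*. They show that robustly fitting a sample is cheap, whereas robust generalization on well-separated data can require exponentially many parameters. We determine the exponent for inputs with $D$ coordinates and $K$ levels per coordinate, under real-valued $\ell_p$ attacks with $p=0$ or $1\le p<\infty$. *First*, we prove that networks of polynomial depth need $e^{DE+o(D)}$ parameters in the worst case, for an explicit rate $E$, even on linearly separable data. *Next*, we prove that this bound cannot be improved: every well-separated distribution has a perfectly robust ReLU classifier of that size and of depth $O(D)$. No gap between the separation and twice the attack radius is needed. *Finally*, we show that the same rate governs the sample complexity. For binary inputs and $\ell_1$ radius $\delta$, both answers are $2^{D-2\delta+o(D)}$.

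## 1. Introduction

Neural networks can be fooled by small perturbations of their inputs (Szegedy et al., 2014). Adversarial training (Madry et al., 2018) removes most of these errors on the training set, but a large robust error remains on test data (Rice et al., 2020). This happens even though the classes of common image datasets are far enough apart for a robust classifier to exist (Yang et al., 2020).

Li & Li (2025) offer an explanation through representation complexity. Suppose that the data are bounded, the classes are more than $2\delta$ apart, and a small clean classifier exists. Then $\tilde O(ND)$ extra parameters suffice to fit $N$ samples robustly (their Theorem 4.4), but robust generalization can require exponentially many (their Theorem 4.7). This leaves two issues open.

*First*, the lower bound puts arbitrary labels on a $2\delta$-packing. Separation constrains only points with *different* labels, so packings need not give the hardest distributions.

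*Second*, no matching upper bound is known. The general construction of Li et al. (2022) grows without bound as the radius approaches half the separation. On data with $K$ levels per coordinate one can store all $K^D$ possible inputs, but that makes no use of the radius. We therefore ask:

> *Exactly how many parameters, and how many samples, can it take to escape CGRO on well-separated data?*

Our contributions are as follows.

- In Section 3, we set up the problem.
- In Section 4, we define an explicit rate and give matching upper and lower bounds on network size (Theorems 4.4 and 4.5). The same rate determines the sample complexity (Theorem 4.8), and the nearest neighbor rule misses it exponentially (Proposition 4.9).
- In Section 5, we construct the optimal network, which is our main contribution. It evaluates a game in which a nearby positive point is revealed block by block and checked against a short fingerprint.

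## 2. Additional Related Work

**Size of Robust Classifiers.** The closest works are Li & Li (2025) and Li et al. (2022). The latter consider $2\epsilon$-separated classes in $[0,1]^D$ and radius $c\epsilon$. They give an upper bound $\tilde O(((1-c)\epsilon)^{-D})$, a lower bound of about $(2\epsilon)^{-D/2}$, and a lower bound $\Omega((2\epsilon)^{-(D-1)/6})$ for linearly separable data. Our lower bound follows their plan of placing the classes on two parallel hyperplanes and counting sign patterns, with much denser configurations in place of packings. Khoury & Hadfield-Menell (2018) bound the number of linear regions needed for concentric spheres. Egosi et al. (2025) and Kim et al. (2025) study robust memorization, where size is measured against the number of points.

**Sample Complexity of Robust Learning.** Bhattacharjee & Chaudhuri (2020) show that nearest neighbors become robust on separated data in the large-sample limit. Montasser (2026) and Hanneke & Shaeiri (2026) bound the sample complexity in terms of the VC dimension of a given hypothesis class. We assume only separation, so the class has to be constructed.

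**Combinatorial Tools.** For binary strings, Theorem 1.5 of Alon et al. (2024) implies, after complementing one side, that the configurations in our lower bound have optimal size up to a polynomial factor. That theorem does not give a small circuit. Their probabilistic proof for binary strings uses a uniformly random string, which is the case $K=2$ of our random potential. Potentials are dual variables of optimal transport and also occur in the tight span of a metric (Dress, 1984). Random chains that meet each rank uniformly come from Sperner theory (Engel, 1997). We borrow the splitting into blocks from Naor et al. (1995) and Fomin et al. (2016), and the passage from games to circuits from Karchmer & Wigderson (1990).

## 3. Preliminaries

### 3.1 Notations

Fix an integer $K\ge2$ and $p\in\{0\}\cup[1,\infty)$. All constants, including those in $O(\cdot)$, depend only on $K$ and $p$, and $D$ is sufficiently large. Logarithms are natural, and $\mathrm{Ent}(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$. We write $[n]=\{1,\dots,n\}$ and $\Sigma=\{0,\dots,K-1\}$.

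The set $\mathbb B_p(a,\delta)\subset\mathbb R^D$ is the closed $\ell_p$ ball. For $p=0$, the radius $\delta$ is an integer, and the ball consists of the real vectors that differ from $a$ in at most $\delta$ coordinates. Perturbed inputs are never rounded.

A ReLU network is a layered feedforward network with activation $\sigma(t)=\max(t,0)$. Its *size* $W$ is the number of nonzero weights and biases, and its *depth* $L$ is the number of layers. Its *precision* $Q$ is the least positive integer such that every parameter is a ratio of integers of absolute value at most $2^Q$. We set $Q=\infty$ if there is no such integer.

### 3.2 Problem Setup

Let $\mathcal D$ be a distribution on $\mathbb R^D\times\{-1,1\}$ with class supports $\mathcal X_+$ and $\mathcal X_-$.

**Definition 3.1** (Errors). The robust test error of $f:\mathbb R^D\to\mathbb R$ is
$$\mathcal L^{p,\delta}_{\mathcal D}(f)=\mathbb P_{(X,y)\sim\mathcal D}\big[\exists x\in\mathbb B_p(X,\delta):\ \operatorname{sgn}f(x)\ne y\big].$$
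The clean test error is the case $\delta=0$. The robust training error is the same quantity for the empirical distribution of $N$ i.i.d. samples.

**Definition 3.2** (CGRO Classifier; Li & Li, 2025). A CGRO classifier has clean test error $o(1)$, robust training error $o(1)$, and robust test error $\Omega(1)$.

## 4. The Limits of CGRO from the View of Representation and Sample Complexity

We make two assumptions on the data. The second is Assumption 4.2 of Li & Li (2025), unchanged.

**Assumption 4.1** (Quantized). $\mathcal X_+\cup\mathcal X_-\subset\Sigma^D$.

**Assumption 4.2** (Well-Separated). $\operatorname{dist}_p(\mathcal X_+,\mathcal X_-)>2\delta$.

It is convenient to write separation additively. With the convention $0^0=0$ in $\rho$, put
$$\rho(a,b)=\sum_j|a_j-b_j|^p,\qquad h=\begin{cases}(2\delta)^p,&p\ge1,\\ 2\delta,&p=0,\end{cases}\qquad \tau=\frac hD,\qquad \rho_{\max}=(K-1)^p.$$
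Assumption 4.2 says that $\rho(a,b)>h$ for all $a\in\mathcal X_+$ and $b\in\mathcal X_-$. We assume $1\le h<\rho_{\max}D$ throughout. For smaller $h$ any disjoint classes are separated, and for larger $h$ no nonempty classes are. Let $H$ be the least value of $\rho$ on $\Sigma^D\times\Sigma^D$ that exceeds $h$.

**Definition 4.3** (Rate). Set $M=e^{DE_p(\tau)}$, where
$$E_p(\tau)=\begin{cases}
\max\Big\{\sum_{q\in\Sigma}\pi_q\log(K-q)\ :\ \sum_{q\in\Sigma}\pi_q\,q^p=\tau\Big\},&1<p<\infty,\\[6pt]
\big(1-\frac{\tau}{K-1}\big)\log K,&p=1,\\[4pt]
\log K-\tau\log2,&p=0,\ \tau\le 2/K,\\[4pt]
\mathrm{Ent}(\tau)+(1-\tau)\log(K-2),&p=0,\ \tau>2/K.
\end{cases}$$
The maximum is over probability vectors $\pi$. Thus the first line is the upper concave envelope of the $K$ points $(q^p,\log(K-q))$. For $K=2$, we have $M=2^{D-h}$ for every $p$.

Our main result is the following upper bound.

**Theorem 4.4** (Upper Bound for Robust Classifiers). *There is a family $\mathcal F$ of ReLU networks of depth $O(D)$, depending only on $K,p,D,\delta$, with the following properties.*

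1. *The size of each member, and also $\log|\mathcal F|$, is at most $M\,e^{O(\sqrt{D\log D})}$.*
2. *For every $\mathcal D$ satisfying Assumptions 4.1 and 4.2, some $f\in\mathcal F$ has $\mathcal L^{p,\delta}_{\mathcal D}(f)=0$.*

*If $p$ is an integer, the networks have precision $O(\log D)$.*

Section 5 gives the construction. The next theorem shows that its exponent is optimal.

**Theorem 4.5** (Lower Bound for Robust Classifiers). *There is a constant $C$ and a distribution $\mathcal D$ satisfying Assumptions 4.1 and 4.2 such that an affine function has clean test error $0$, while every ReLU network with*
$$W\cdot\min\{W,L,Q\}\le M/D^{C}$$
*has robust test error at least $\frac12-\frac1D$.*

**Proof Sketch.** We find $M/\operatorname{poly}(D)$ pairs $(a_z,b_z)$ such that the balls around $a_z$ and $b_{z'}$ intersect exactly when $z=z'$. From each pair we keep either $a_z$ as a positive point or $b_z$ as a negative point. A robust classifier must record every one of these choices. Appendix C has the details. ∎

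Fix $\tau$ and let $N=\operatorname{poly}(D)$. For any depth limit between a large constant times $D$ and $e^{o(D)}$, the hierarchy of Li & Li (2025) on the worst linearly separable distribution becomes
$$\underbrace{\textit{Clean Classifier}}_{O(D)}\ \lesssim\ \underbrace{\textit{CGRO Classifier}}_{O(ND)}\ \ll\ \underbrace{\textit{Robust Classifier}}_{\exp(DE_p(\tau)+o(D))}.$$
The last term is both a lower and an upper bound, and it does not grow if linear separability is dropped. For integer $p$, it is also the answer at unlimited depth when the precision limit lies between a large constant times $\log D$ and $e^{o(D)}$. Remark C.2 checks the middle term.

**Remark 4.6** (Packings give the wrong exponent). For binary data, a $2\delta$-packing is a code of distance greater than $\tau D$. By the Hamming bound it has at most $2^De^{-D\,\mathrm{Ent}(\tau/2)+o(D)}$ points, exponentially fewer than $M=2^{(1-\tau)D}$. For fixed $\tau>1/2$, the Plotkin bound leaves only boundedly many points, yet robust classification is still exponentially hard.

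**Remark 4.7** (Dependence on $p$ and $K$). The rate can jump at $p=1$. For $K=3$ and $\tau=1$, we have $M=3^{D/2}$ when $p=1$, but $M\ge2^D$ for every $p>1$. Also, if a fixed cube is quantized to $K$ levels and the radius is held fixed, then $M\ge K^{D-O(1)}$. Since $K$ is arbitrary, boundedness and separation alone admit no finite exponent.

The same threshold applies to the number of samples.

**Theorem 4.8** (Sample Complexity). *There is a constant $C$ such that the following hold under Assumptions 4.1 and 4.2.*

1. *If $N\ge Me^{C\sqrt{D\log D}}$, there is a learner that always has robust training error $0$ and, for every $\mathcal D$, has robust test error at most $1/D$ with probability at least $1-e^{-D}$.*
2. *If $N\le M/D^C$, every learner has expected robust test error at least $\frac12-\frac1D$ on some linearly separable $\mathcal D$.*

Memorizing the sample and predicting with the nearest stored point does not reach this threshold.

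**Proposition 4.9** (Nearest Neighbors Overfit for Longer). *Let $K=2$, $p=1$, and let $\delta\in[1,D/4]$ be an integer, so that $M=2^{D-2\delta}$. On some distribution satisfying Assumptions 4.1 and 4.2, the $\ell_1$ nearest neighbor rule with $N=\lfloor2^{D-\delta}/D^2\rfloor$ samples has expected robust test error at least $\frac12-o(1)$.*

## 5. Constructing the Optimal Robust Classifier

The distance from $x$ to $\mathcal X_+$ would classify robustly, but computing it directly requires storing the whole class. We compute a substitute in three stages. The proofs are in Appendix B.

**Stage I: certificates of closeness.** We first replace the attack cost by a piecewise linear function. This is why no gap beyond Assumption 4.2 is needed.

**Lemma 5.1** (Piecewise Linear Cost). *There is a continuous piecewise linear $\varphi:\mathbb R\to[0,\infty)$ with $O(1)$ pieces such that, writing $\varphi(v)=\sum_j\varphi(v_j)$, the following hold for all $a,b\in\Sigma^D$:*

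1. *$\varphi(x-a)\le h/2$ for all $x\in\mathbb B_p(a,\delta)$;*
2. *$\varphi(x-a)+\varphi(x-b)\ge\rho(a,b)$ for all $x\in\mathbb R^D$.*

A *potential* is a function $u:\Sigma\to\mathbb R$ with $u(i)+u(i')\ge\rho(i,i')$ for all $i,i'\in\Sigma$. It is *tight* for $(i,i')$ if equality holds. Given one potential per coordinate, we write $u(a)=\sum_ju_j(a_j)$, and call $u$ tight for $(a,b)$ if it is tight in every coordinate.

If $u$ is tight for $(c,b)$, then every $a$ with $u(a)=u(c)$ satisfies
$$\rho(a,b)\le u(a)+u(b)=u(c)+u(b)=\rho(c,b).\tag{1}$$
So the single number $u(c)$ certifies that $a$ is at least as close to $b$ as $c$ is.

**Lemma 5.2** (Random Potential). *There is a distribution on a set $\mathcal U$ of at most $2^K$ potentials with the following property. The probability $P(i,i')$ of being tight for $(i,i')$ is always positive, and all $a,b\in\Sigma^D$ with $\rho(a,b)\ge h$ satisfy*
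$$P(a,b):=\prod_jP(a_j,b_j)\ge1/M.$$

**Stage II: short names for certificates.** Let $s=\lceil\sqrt{D\log D}\rceil$ and $\gamma=2s\log K+2$. Split $[D]$ into $k=\lceil D/s\rceil$ blocks $I_1,\dots,I_k$ of size at most $s$. We write $a[l]$ for the restriction of $a$ to $I_l$, and extend $\rho$, $\varphi$ and $P$ to blocks in the obvious way.

**Lemma 5.3** (Ordering). *For each $l$, the set $\mathcal U^{I_l}$ has an ordering $u_l^1,\dots,u_l^{n_l}$ such that every pair $a,b\in\Sigma^{I_l}$ has a tight $u_l^r$ with $r\le\gamma/P(a,b)$.*

Call a sequence $\mathbf r=(r_1,\dots,r_l)$ *cheap* if $r_1\cdots r_l\le\gamma^kM$.

**Stage III: the game.** A prover claims that $x$ is near a positive point. It reveals that point one block at a time and pays the distance from $x$ in each block. After each block, a verifier picks a potential, adds its value to a running sum, and forgets the block. At the end, the verifier checks that some true positive point has the same sum.

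Formally, a *state* at level $l$ is a pair $(\mathbf r,t)$ with $\mathbf r\in[n_1]\times\dots\times[n_l]$ and $t\in\mathbb R$. The root is $(\varnothing,0)$. A state is *terminal* if $l=k$ or $\mathbf r$ is not cheap. At a nonterminal state $v=(\mathbf r,t)$, a *move* $c\in\Sigma^{I_{l+1}}$ and a *reply* $r\in[n_{l+1}]$ lead to
$$v_{c,r}=\big((\mathbf r,r),\ t+u_{l+1}^r(c)\big).$$
We keep only the states reachable from the root. They do not depend on $\mathcal D$.

A point $a\in\Sigma^D$ *matches* $(\mathbf r,t)$ if $t=\sum_{i\le l}u_i^{r_i}(a[i])$. We define *safety* by backward induction:

- a terminal state is safe if some point of $\mathcal X_+$ matches it;
- a move is safe if every reply to it leads to a safe state;
- a nonterminal state is safe if it has a safe move.

For a safe state $v$ at level $l$, define
$$V_v(x)=\begin{cases}0,&v\text{ terminal},\\[2pt] \displaystyle\min_{c\text{ safe}}\Big[\varphi\big(x[l+1]-c\big)+\max_{r\in[n_{l+1}]}V_{v_{c,r}}(x)\Big],&\text{otherwise}.\end{cases}\tag{2}$$
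Safety does not depend on $x$, so (2) is a fixed circuit of sums, minima and maxima.

**Lemma 5.4** (Value of the Game). *Suppose Assumptions 4.1 and 4.2 hold and $\mathcal X_+\neq\varnothing$. Then the root is safe, and for all $x\in\mathbb R^D$,*
$$V_{\mathrm{root}}(x)\le\varphi(x-a)\quad(a\in\mathcal X_+),\qquad V_{\mathrm{root}}(x)\ge H-\varphi(x-b)\quad(b\in\mathcal X_-).$$

The prover may get away with a point outside $\mathcal X_+$. However, for any given negative point $b$, the verifier can force the revealed point to be far from $b$, and that is all robustness requires. The classifier in Theorem 4.4 is $f=H/2-V_{\mathrm{root}}$.

## 6. Conclusion

We determined how far the exponential lower bound behind CGRO can be raised on quantized data. A lack of parameters or of samples can force large robust test error up to $e^{DE_p(\tau)+o(D)}$, and separation alone guarantees an escape beyond that point. The size bounds match for networks of subexponential depth. If both depth and precision are unlimited, we prove only that the exponent lies between $E_p(\tau)/2$ and $E_p(\tau)$. We treat additive attack costs, which excludes $p=\infty$, and we make no claim about what gradient descent finds.

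## References

- Alon, N., Jin, Z., and Sudakov, B. The Helly number of Hamming balls and related problems. arXiv:2405.10275, 2024.
- Bartlett, P. L., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- Bhattacharjee, R. and Chaudhuri, K. When are non-parametric methods robust? *ICML*, 2020.
- Dress, A. Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups. *Advances in Mathematics*, 1984.
- Egosi, A., Yehudai, G., and Shamir, O. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
- Engel, K. *Sperner Theory*. Cambridge University Press, 1997.
- Fomin, F. V., Lokshtanov, D., Panolan, F., and Saurabh, S. Efficient computation of representative families with applications in parameterized and exact algorithms. *JACM*, 2016.
- Hanneke, S. and Shaeiri, A. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
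- Karchmer, M. and Wigderson, A. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.*, 1990.
- Khoury, M. and Hadfield-Menell, D. On the geometry of adversarial examples. arXiv:1811.00525, 2018.
- Kim, Y., Moon, C., and Yun, C. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025.
- Li, B. and Li, Y. On the clean generalization and robust overfitting in adversarial training from two theoretical views: Representation complexity and training dynamics. *ICML*, 2025. arXiv:2306.01271.
- Li, B., Jin, J., Zhong, H., Hopcroft, J. E., and Wang, L. Why robust generalization in deep learning is difficult: Perspective of expressive power. *NeurIPS*, 2022.
- Madry, A., Makelov, A., Schmidt, L., Tsipras, D., and Vladu, A. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
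- Montasser, O. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- Naor, M., Schulman, L. J., and Srinivasan, A. Splitters and near-optimal derandomization. *FOCS*, 1995.
- Rice, L., Wong, E., and Kolter, J. Z. Overfitting in adversarially robust deep learning. *ICML*, 2020.
- Szegedy, C., et al. Intriguing properties of neural networks. *ICLR*, 2014.
- Yang, Y.-Y., Rashtchian, C., Zhang, H., Salakhutdinov, R., and Chaudhuri, K. A closer look at accuracy vs. robustness. *NeurIPS*, 2020.

## Appendix A. Preliminary Lemmas

**Lemma A.1** (Bartlett et al., 2019). *For a fixed acyclic architecture of ReLU units with $W\ge2$ parameters and $L$ layers, the class of functions $\mathbb I\{f>0\}$ has VC dimension $O(WL\log W)$.*

By Sauer's lemma, a class of VC dimension $d$ induces at most $(m+1)^d$ patterns on $m$ points.

**Lemma A.2.** *Consider a circuit with $G$ gates and depth $L$, in which each gate is an affine function, the maximum, or the minimum of at most two inputs. It is computed exactly by a ReLU network of size $O(GL)$ and depth $O(L)$.*

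*Proof.* Use $t=\sigma(t)-\sigma(-t)$, $\max(t,t')=t+\sigma(t'-t)$ and $\min(t,t')=t-\sigma(t-t')$. Each gate then takes one layer and $O(1)$ parameters. The first identity carries each of the at most $2G$ wires through the intervening layers, at cost $O(L)$ per wire. ∎

## Appendix B. Proof for Section 5

**Proof of Lemma 5.1.** For $p=1$ take $\varphi(t)=|t|$, and for $p=0$ take $\varphi(t)=\min(|t|,1)$. In both cases, (1) holds because $h/2=\delta$, and (2) is the triangle inequality.

For $p>1$, let $\varphi$ be the maximum of the tangent lines to $t\mapsto2^{p-1}|t|^p$ at the points $q/2$, where $q$ ranges over the integers with $|q|\le K-1$. Then $\varphi$ is even and convex, $0\le\varphi(t)\le2^{p-1}|t|^p$, and $\varphi(q/2)=|q|^p/2$ for these $q$. Claim (1) follows from $2^{p-1}\delta^p=h/2$. For $i,i'\in\Sigma$ and $t\in\mathbb R$, convexity gives
$$\varphi(t-i)+\varphi(i'-t)\ge2\varphi\big((i'-i)/2\big)=|i-i'|^p.$$
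Summing over coordinates proves (2). ∎

**Proof of Lemma 5.2.**

*Case $1<p<\infty$.* Draw $\omega$ uniformly from $[0,1)$. For $q\in\Sigma$, put
$$\lambda_q=\lfloor\omega(K-q)\rfloor,\qquad J_q=\{\lambda_q,\dots,\lambda_q+q\}.$$
Each $J_q$ is uniform among the $K-q$ intervals of length $q$ in $\Sigma$. Since $\lambda_{q-1}-\lambda_q\in\{0,1\}$, the intervals are nested: $J_0\subset\dots\subset J_{K-1}=\Sigma$.

View $\Sigma$ as a path. Give the edge added between $J_{q-1}$ and $J_q$ the length $g_q=q^p-(q-1)^p$, and let $u(i)$ be the length of the path from $\lambda_0$ to $i$. There are at most $2^{K-1}$ possible chains, and hence at most that many functions $u$.

The path between $i$ and $i'$ has $q=|i-i'|$ edges. Since $g_1\le g_2\le\cdots$, its length is at least $g_1+\dots+g_q=q^p$. The triangle inequality now shows that $u$ is a potential. If $i$ and $i'$ are the endpoints of $J_q$, the path passes through $\lambda_0$ and has length exactly $q^p$, so $u$ is tight. Therefore $P(i,i')\ge1/(K-q)$.

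Taking $\pi$ in Definition 4.3 to be the empirical distribution of the values $|a_j-b_j|$ gives
$$-\log P(a,b)\le D\,E_p\big(\rho(a,b)/D\big).$$
The function $E_p$ is concave and is maximized at $0$, so it is nonincreasing. The right side is therefore at most $DE_p(\tau)$.

*Case $p=1$.* Take $u(i)=|i-\lambda|$ with $\lambda$ uniform in $\Sigma$. For $q=|i-i'|$, concavity of $\log(q+1)$ on $[0,K-1]$ gives
$$P(i,i')=\frac{q+1}K\ge K^{q/(K-1)-1}.$$
Hence $P(a,b)\ge K^{h/(K-1)-D}=1/M$.

*Case $p=0$.* Let $\theta=1$ if $\tau\le2/K$, and let $\theta=(1-\tau)K/(K-2)\in(0,1)$ otherwise. With probability $1-\theta$ take $u\equiv\frac12$. With probability $\theta$ take $u(i)=\mathbb I\{i\ne\lambda\}$, where $\lambda$ is uniform in $\Sigma$. All $K+1$ of these functions are potentials.

Equal pairs are tight with probability $P_0=\theta/K$, and unequal pairs with probability $P_1=1-\theta+2\theta/K\ge P_0$. Thus $P(a,b)\ge P_0^{D-h}P_1^h$. In the two ranges of $\tau$, respectively,
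$$(P_0,P_1)=\Big(\frac1K,\frac2K\Big)\qquad\text{and}\qquad(P_0,P_1)=\Big(\frac{1-\tau}{K-2},\ \tau\Big).$$
In both ranges, $P_0^{D-h}P_1^h=1/M$. ∎

**Proof of Lemma 5.3.** Draw an infinite i.i.d. sequence from $\mathcal U^{I_l}$, with independent coordinates distributed as in Lemma 5.2. Fix a pair $(a,b)$. The probability that none of the first
$$\big\lceil(2s\log K+1)/P(a,b)\big\rceil\le\gamma/P(a,b)$$
terms is tight is at most $K^{-2s}/e$. There are at most $K^{2s}$ pairs, so some sequence works for all of them. Delete repeated terms, which can only lower the rank of a first occurrence, and append any missing elements. ∎

**Proof of Lemma 5.4.**

*Upper bound.* Fix $a\in\mathcal X_+$. We claim that every state $v$ at level $l$ that $a$ matches is safe and satisfies
$$V_v(x)\le\sum_{i>l}\varphi(x[i]-a[i]).$$
For terminal states, this follows from the definitions and $\varphi\ge0$. At a nonterminal state, play $c=a[l+1]$. Then $a$ matches $v_{c,r}$ for every reply $r$, and the claim follows by backward induction. Since $a$ matches the root, the root is safe and the upper bound holds.

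*Lower bound.* Fix $b\in\mathcal X_-$ and $x\in\mathbb R^D$, and play from the root. At step $i$, take a safe move $c[i]$ that attains the minimum in (2). Reply with an index $r_i\le\gamma/P(c[i],b[i])$ for which $u_i^{r_i}$ is tight for $(c[i],b[i])$, as Lemma 5.3 allows.

Every state visited is safe. The play therefore ends at a safe terminal state $(\mathbf r,t)$, at some level $l$. Let $a\in\mathcal X_+$ match this state. By (1), applied to the first $l$ blocks,
$$\sum_{i\le l}\rho(c[i],b[i])\ge\sum_{i\le l}\rho(a[i],b[i]).$$
Complete $c$ to a point of $\Sigma^D$ by setting $c[i]=a[i]$ for $i>l$. Then $\rho(c,b)\ge\rho(a,b)\ge H>h$. Lemma 5.2 gives
$$r_1\cdots r_l\le\frac{\gamma^l}{\prod_{i\le l}P(c[i],b[i])}\le\frac{\gamma^k}{P(c,b)}\le\gamma^kM.$$
So $\mathbf r$ is cheap. As the state is terminal, we must have $l=k$, and the prover has paid for every block. Following (2) along the play and applying Lemma 5.1(2), we obtain
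$$V_{\mathrm{root}}(x)\ge\varphi(x-c)\ge\rho(c,b)-\varphi(x-b)\ge H-\varphi(x-b).\qquad∎$$

## Appendix C. Proof for Section 4

**Proof of Theorem 4.4.** If $\mathcal X_+$ is empty, take $f\equiv-1$. Otherwise take $f=H/2-V_{\mathrm{root}}$. By Lemmas 5.4 and 5.1(1), we have $f\ge(H-h)/2>0$ on every ball around a positive point, and $f\le-(H-h)/2<0$ on every ball around a negative point. So the robust test error is zero.

*Number of states.* Every $n_l$ is at most $n:=2^{Ks}$. The number of cheap sequences of length $l\le k$ is at most
$$\sum_{\mathbf r\in[n]^l}\frac{\gamma^kM}{r_1\cdots r_l}\le\gamma^k(1+\log n)^kM.$$
The sequence of any state other than the root is a cheap sequence followed by one reply. Its number $t$ is a sum of at most $D$ elements of a set of at most $K2^K$ reals, so $t$ takes $D^{O(1)}$ values. The total number $S$ of states thus satisfies
$$S\le M\,e^{O(k\log s+s+\log D)}=M\,e^{O(\sqrt{D\log D})}.$$

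*Size and depth.* At each state, (2) involves at most $K^s$ moves, and each move needs $O(s+n)$ gates of the kind in Lemma A.2. Using balanced trees, each level of the game adds depth $O(s)$. The circuit therefore has $Se^{O(s)}$ gates and depth $O(ks)=O(D)$, and Lemma A.2 turns it into a network. For integer $p$, all its coefficients are half-integers of magnitude $O(D)$.

*Number of networks.* The network is determined by the set of safe terminal states. Hence $|\mathcal F|\le2^S+1$. ∎

The lower bounds use the following configuration.

**Lemma C.1.** *There are $m\ge M/D^{O(1)}$ pairs $(a_z,b_z)\in\Sigma^D\times\Sigma^D$ such that*
$$\rho(a_z,b_z)\le h\quad\text{for all }z,\qquad\rho(a_z,b_{z'})>h\quad\text{for }z\ne z',$$
*and one affine function is positive at every $a_z$ and negative at every $b_z$.*

*Proof.* In each case we construct a set $Z\subset\Sigma^D$ and take $a_z=z$.

*Case $1<p<\infty$.* Let $\pi$ attain $E_p(\tau)$. Form $q\in\Sigma^D$ with $\lfloor\pi_iD\rfloor$ entries equal to $i$ for each $i\ge1$, and all remaining entries zero. If this gives $q=0$, set $q_1=1$. In either case $q\neq0$ and
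$$h-K\rho_{\max}<\sum_jq_j^p\le h,\qquad\prod_j(K-q_j)\ge M/2.$$
By strict convexity, there is a constant $\kappa>0$ such that
$$|i+e|^p\ge i^p+p\,i^{p-1}e+\kappa\qquad\text{for all }i\in\Sigma\text{ and all integers }e\text{ with }0<|e|<K.$$

Start with the box $\prod_j\{0,\dots,K-1-q_j\}$. The quantity $\sum_jq_j^{p-1}z_j$ takes at most $(KD)^K$ values on it. Keep a largest level set. From that set, greedily select a subset $Z$ with pairwise Hamming distance at least $d_0=\lceil K\rho_{\max}/\kappa\rceil$. This loses a further factor of at most $(KD)^{d_0}$.

Put $b_z=z+q$, so that $\rho(a_z,b_z)\le h$. For $z\ne z'$ the linear terms cancel, and
$$\rho(a_z,b_{z'})=\sum_j|q_j+z'_j-z_j|^p\ge\sum_jq_j^p+\kappa d_0>h.$$

*Case $p=1$.* Take $q\in\Sigma^D$ with coordinate sum $\lfloor h\rfloor$, supported on the first $\lceil h/(K-1)\rceil$ coordinates. Let $Z$ consist of the points that vanish on these coordinates, and put $b_z=z+q$. Then $|Z|\ge M/K$ and $\rho(a_z,b_{z'})=\lfloor h\rfloor+\|z-z'\|_1$, as required.

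*Case $p=0$.* For $K=2$ we have the same $\rho$ and $M$ as in the previous case, and we use that construction. For $K\ge3$, let $n=\min(D,Kh/2)$, which is an integer because $h=2\delta$. Let $Z$ consist of the points whose first $n$ coordinates contain exactly $h$ zeros and no ones. Write $T_z\subset[n]$ for the positions of these zeros, and obtain $b_z$ by changing them to ones. Then $\rho(a_z,b_z)=h$.

The points $a_z$ and $b_{z'}$ differ throughout $T_z\cup T_{z'}$. If $T_z\neq T_{z'}$, this set has more than $h$ elements. If $T_z=T_{z'}$ and $z\ne z'$, the points also differ somewhere outside it. So $\rho(a_z,b_{z'})>h$ whenever $z\ne z'$. Finally,
$$|Z|=\binom nh(K-2)^{n-h}K^{D-n}\ge\frac{e^{n\,\mathrm{Ent}(h/n)}(K-2)^{n-h}K^{D-n}}{n+1}.$$
If $\tau>2/K$, then $n=D$ and the numerator is $M$ by definition. If $\tau\le2/K$, then $h/n=2/K$ and the numerator is $K^D2^{-h}=M$.

*Linear separability.* In every case, the coordinate sum of $b_z-a_z$ is a positive integer that does not depend on $z$. Keep the points $z$ with the most common coordinate sum $\mu$, losing a factor of at most $KD$. Then $\mu+\frac12-\sum_jx_j$ is the required affine function. ∎

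**Proof of Theorem 4.5.** Take the pairs from Lemma C.1, indexed by $Z$. For $y\in\{-1,1\}^Z$, let $\mathcal D_y$ draw $z$ uniformly and output $(a_z,+1)$ if $y_z=1$, and $(b_z,-1)$ otherwise. Each $\mathcal D_y$ is quantized, well-separated and linearly separable.

Choose $x_z\in\mathbb B_p(a_z,\delta)\cap\mathbb B_p(b_z,\delta)$. For $p\ge1$, take the midpoint. For $p=0$, take half of the differing coordinates from each point. Then, for every $f$,
$$\mathcal L^{p,\delta}_{\mathcal D_y}(f)\ge\frac1m\,\big|\{z:\operatorname{sgn}f(x_z)\ne y_z\}\big|.\tag{3}$$

Let $T=m/D^5$. If $T<1$, only the zero network has $W\min\{W,L,Q\}\le T$, and its error is $1$. So assume $T\ge1$. We count the patterns $(\mathbb I\{f(x_z)>0\})_z$ of networks with $W\min\{W,L,Q\}\le T$. Note that $W\le T\le m\le K^D$.

Delete the hidden units that have no path of nonzero weights to the output. At most $W$ hidden units remain. The graph of nonzero weights has at most $W$ edges, its depth is at most $\min\{W,L\}$, and it carries at most $2W+1$ parameters including biases. Over all $W\le T$, there are $e^{O(T\log(T+D))}=e^{O(TD)}$ such graphs. Fix $W$ and one graph.

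- If $W\min\{W,L\}\le T$, absorb constant units into the biases. Lemma A.1 gives VC dimension $O(TD)$, so there are $e^{O(TD^2)}$ patterns.
- If $WQ\le T$, there are only $e^{O(T)}$ choices of parameters.

The total number of patterns is therefore $e^{O(TD^2)}=e^{O(m/D^3)}$.

Now draw $y$ uniformly. By Hoeffding's inequality, a fixed pattern disagrees with $(\mathbb I\{y_z=1\})_z$ in fewer than $(\frac12-\frac1D)m$ places with probability at most $e^{-2m/D^2}$. For large $D$, a union bound gives a $y$ for which this happens for no pattern. Each disagreement is an error in (3). Since $T\ge M/D^{O(1)}$, the theorem follows. ∎

**Remark C.2** (The CGRO classifier). The robust memorization construction of Li & Li (2025) adapts to all our values of $p$. Let $g$ be the affine function from Lemma C.1, clipped to $[-\frac{H-h}4,\frac{H-h}4]$. For a sample $(X_i,y_i)_{i\le N}$, put
$$f(x)=g(x)+\sum_{i=1}^Ny_i\,\sigma\big(H/2-\varphi(x-X_i)\big).$$
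By Lemma 5.1, on the ball around any point of the support, all terms of the opposite label vanish. On the ball around $X_i$, the $i$-th term has magnitude at least $(H-h)/2$. So $f$ has clean test error $0$ and robust training error $0$. It has size $O(ND)$ and constant depth. For fixed $\tau$ and $N=\operatorname{poly}(D)$, Theorem 4.5 shows that it is a CGRO classifier.

**Proof of Theorem 4.8.**

(1) Apply Theorem 4.4 to the empirical distribution, and output a member of $\mathcal F$ with robust training error $0$. A fixed member with robust test error above $1/D$ has robust training error $0$ with probability at most $e^{-N/D}$. A union bound finishes the proof once $N\ge D(\log|\mathcal F|+D)$.

(2) Draw $y$ uniformly, and then draw the sample from $\mathcal D_y$. An independent uniform index $z$ is absent from the sample with probability at least $1-N/m$. Given this event, $y_z$ is independent of the learner's output, so the output is wrong at $x_z$ with probability at least $\frac12$. By (3), if $N\le m/D$, the expected robust test error is at least $\frac12-\frac1D$. Some fixed $y$ attains at least this average. ∎

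**Proof of Proposition 4.9.** Put $n=D-\delta$, $w=\lfloor n/2\rfloor$, and $m=\binom nw=\Theta(2^n/\sqrt D)$. Give each class probability $\frac12$. Let the positive class be uniform on the points $(0^\delta,z)$ with $z\in\{0,1\}^n$ of weight $w$. Let the negative class be uniform on the points $(1^\delta,z')$ with $z'$ of weight $w+\delta+1$. The classes are at distance $2\delta+1$.

Fix a positive test point $(0^\delta,z)$ and perturb it to $x=(1^\delta,z)$. With probability at least $1-N/m=1-o(1)$, the test point is not in the sample. Every positive sample is then at distance at least $\delta+2$ from $x$.

On the other hand, there are $\binom{n-w}{\delta+1}$ negative points at distance $\delta+1$ from $x$. This number is $\Omega(D^2)$, because $2\le\delta+1\le n-w-2$. Each such point has probability at least $1/(2m)$, so the sample misses all of them with probability at most
$$e^{-\Omega(ND^2/m)}=e^{-\Omega(\sqrt D)}.$$
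Thus the nearest neighbor rule labels $x$ as negative with probability $1-o(1)$. The positive class has mass $\frac12$, which proves the claim. ∎
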